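# Relay Length and the Limits of Robust Generalization over Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents collaborate so that they can generalize as if their data were pooled. We determine how far this is possible under adversarial perturbations, for smooth convex losses and all protocols with bounded messages. The answer depends on one combinatorial parameter of the network, its *relay length* $\Gamma$: perturbations of radius $\epsilon$ add a term of order $\epsilon/\Gamma$ to the minimax excess risk. The lower bound holds on every network. Up to subpolynomial factors, it is attained on every static graph, however irregular and whatever the local dataset sizes. For attacks of constant strength, it is also attained on every directed, time-varying network with streaming data. In particular, $K$ agents with equal datasets need about $\epsilon\sqrt K$ rounds on any graph to match pooled robust learning. Adding links cannot remove this cost, but concentrating data can.

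## 1. Introduction

A network of $K$ agents with $N$ samples each holds $KN$ samples. Whether it generalizes like one learner with $KN$ samples depends on the loss and on how the agents communicate.

Adversarial perturbations make generalization harder. Robust learning can require more data [3], and stability bounds for adversarial training grow with the radius and the training time [2]. Hosseini, Cao and Sayed [1] carried these bounds over to the diffusion strategy and obtained a gap of order $\mu T(\epsilon+1/(KN))$ after $T$ steps of size $\mu$. Their bound does not involve the graph, although their experiments do. They propose bringing connectivity into the theory and designing graphs that improve robust generalization. To settle what graph design can achieve, one needs the best risk that *any* algorithm can attain on a given network.

Existing communication bounds do not provide this. The multi-round lower bounds of Arjevani and Shamir [4] restrict the form of the algorithm and do not apply to randomly split data; removing the restriction is one of their open questions. Lee et al. [5] treat randomly split data for smooth losses, a central server and first-order methods. Combined with smoothing, their method already points to $\sqrt K$ rounds for nonsmooth losses in that architecture. The decentralized bounds in [6,7] are tight for the worst graph with a given spectral gap. Woodworth et al. [8] allow arbitrary dependency graphs, but their lower bounds use only depth and size, and they leave gaps. The sharp results in [9,10] concern stochastic gradient oracles with limited computation.

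Here the agents hold i.i.d. data and may compute anything. Our contributions are:

1. We introduce the relay length and prove a lower bound on the robust excess risk of every protocol on every network.
2. We match this bound on all static graphs and, for attacks of constant strength, on all streaming networks.
3. We show that robustness can raise the number of rounds from $K^{o(1)}$ to about $\sqrt K$, and we identify which changes to a network reduce it.

## 2. Problem Setting

Let $Q(w;x,y)$ be a loss with parameter $w\in\mathbb R^M$. For $z=(x,y)$, define the adversarial loss and the robust risk by
$$
g(w;z)\triangleq\max_{\|\delta\|\le\epsilon}Q(w;x+\delta,y),\qquad R(w)\triangleq\mathbb E\,g(w;z).
$$
All norms are Euclidean. The samples are drawn independently from one unknown distribution, for which $R$ has a minimizer $w^\star$ with $\|w^\star\|\le D$. The excess risk of an output $w$ is $\mathbb E R(w)-R(w^\star)$.

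A **network** is a finite partially ordered set $(\mathcal P,\preceq)$ of *events* with a greatest element, the output event. Each event can read a prescribed set of samples. Let $n\ge1$ be the number of samples readable by some event.

In a **protocol**, each event posts $B$ bits. The post is an arbitrary function of the event's samples, the posts of preceding events, and shared randomness. The output event returns $w$. The network, the loss, $\epsilon$ and $D$ are known. Two classes of networks are of main interest.

- **Static networks.** Agent $k$ of a connected undirected graph stores $N_k\ge1$ samples, and there are $T\ge1$ rounds. Events are pairs $(k,t)$ with $0\le t\le T$, and $(k,t)\preceq(k',t')$ if $\operatorname{dist}(k,k')\le t'-t$. We keep the events at or before the output $(k_0,T)$. This covers finite-precision adversarial diffusion with any weights, step sizes and local steps.
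- **Streaming networks.** No sample is readable by two events, and the order is arbitrary. This covers directed and time-varying links, delays and partial participation, when each batch is discarded after use.

## 3. Communication Analysis

The analysis has four steps: (i) measure how far $g$ is from smooth, (ii) summarize the network by its relay length, (iii) prove the lower bound, and (iv) construct matching protocols. Proofs are in the appendices. The letters $c_0$ and $C$ denote positive absolute constants, which may change between uses.

We use the conditions of [1,2].

**Assumption 1 (Smooth convex loss).** $Q$ is convex and $L_w$-Lipschitz in $w$. Its gradient $\nabla_wQ$ is $L_{ww}$-Lipschitz in $w$ and $L_{wx}$-Lipschitz in $x$.

These constants enter through
$$
\omega(\rho)\triangleq\min\{L_{wx}\epsilon\rho+L_{ww}\rho^2,\;L_w\rho\},\qquad
\epsilon_{\rm stat}\triangleq\min\Big\{\frac{L_wD}{\sqrt n},\;\omega(D)\Big\}.
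$$
We exclude the trivial case $\omega\equiv0$.

**Lemma 1 (Smoothing).** For each $\rho>0$ there is a convex, $L_w$-Lipschitz, $\omega(\rho)/\rho^2$-smooth function $f(\cdot;z)$ with $g\le f\le g+\omega(\rho)/2$. Moreover, $R(0)-R(w^\star)\le2\omega(D)$.

Thus working at resolution $\rho$ costs $\omega(\rho)$. This cost is quadratic in $\rho$ without an adversary and linear with one. The network decides which resolution can be reached.

**Definition 1 (Relay length).** For $e\preceq e'$, let $n(e,e')$ be the number of samples readable by events $e''$ with $e\preceq e''\preceq e'$. A *relay of length $m$* is a sequence $e_0\preceq\dots\preceq e_m$, with repetitions allowed, such that
$$
n(e_a,e_b)\ge(b-a)^2\qquad\text{for all }a<b .
$$
The relay length $\Gamma$ is the largest such $m$.

Along a relay, a question can be sent to $\tau^2$ samples and answered within $\tau$ steps, at every scale $\tau$. Always $1\le\Gamma\le\sqrt n$.

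For a static network there is an explicit substitute. Let $n_v(r)$ count the samples at distance less than $r$ from agent $v$, and set
$$
\Gamma^\circ\triangleq\min\Big\{\sqrt n,\ \max_{v:\,\operatorname{dist}(v,k_0)\le T}\ \min_{r\in\{1,\dots,T\}}\frac Tr\sqrt{n_v(r)}\Big\}.\tag{1}
$$
We call a maximizing $v$ a *hub*.

**Lemma 2 (One hub suffices).** On a static network, $\Gamma\le4\log_2(2\Gamma)\,\Gamma^\circ$.

The lower bound hides the optimal model at the end of a chain of pointers. Let $\Sigma=\{0,1\}^\ell$, and let $Y_i:\Sigma^{i-1}\to\Sigma$, for $1\le i\le m$, be independent uniform tables. Their *path* is given by $a_i=Y_i(a_1,\dots,a_{i-1})$. The next lemma is a version of a theorem of Viola and Wigderson [11], and its proof follows their method.

**Lemma 3 (Pointer jumping).** Players $1,\dots,m$ each post $b$ bits, in this order. Player $i$ sees the earlier posts and all tables except $Y_i$. If $0<p<1$ and
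$$
\ell\ge\log_2(m(b+1))+2m\big(2\log_2(2/p)+3\big),
$$
then player $m$ guesses $a_m$ with probability less than $p$.

We make the tables rare at many interleaved scales, so that only a long relay can visit them in order. We then encode them in a loss, using a chain as in [4] and maxima over nearly orthogonal vectors as in [12].

**Theorem 1 (Lower bound on every network).** Fix a network, $B\ge1$, and $M\ge C(\Gamma\log(2n|\mathcal P|B))^8$. There is a loss satisfying Assumption 1 such that every protocol has, for some distribution,
$$
\mathbb ER(w)-R(w^\star)\ \ge\ c_0\left[\epsilon_{\rm stat}+\omega\!\left(\frac{D}{\Gamma\log^2(2n|\mathcal P|)}\right)\right].
$$

The required dimension is only polylogarithmic in $B$. The bound therefore persists when messages have any fixed polynomial size in $M$.

For the upper bound, consider an i.i.d. sequence $z_1,z_2,\dots$. A *poll* returns a weighted average of $\nabla f(\cdot;z_i)$ over a set of indices, at up to two adaptively chosen points. Index sets and weights do not depend on the data. We charge for polls in two ways.

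- In *fresh mode*, the index sets are disjoint and fixed in advance. A poll of $b$ samples costs $\sqrt b$.
- In *stored mode*, the sets may overlap. A poll whose largest index is $b$ costs $\sqrt b$.

**Lemma 4 (Multiscale solver).** Let $f(\cdot;z)$ be convex and $\beta$-smooth, and let $F=\mathbb Ef$. Take integers $q\ge2$, $j\ge0$ and $h\ge C\log(q^{j+1}M)$. In either mode there is a procedure of cost at most $q^{j+3}(Ch^3)^j$ with the following property. Suppose
$$
H=F+\text{affine}+\tfrac\lambda2\|\cdot\|^2,\qquad\lambda\ge32\beta/q^{2j}.
$$
Given $\lambda$, a point $c$ and $\nabla H(c)$, the procedure returns $w$ with
$$
\mathbb EH(w)-\min H\le\tfrac1{16}\big(H(c)-\min H\big).
$$

The procedure nests accelerated proximal steps [13,14] with variance reduction [15,16,17]. In stored mode, the few samples near the hub are used again and again, and the iterates could overfit them. We prevent this by solving each subproblem accurately and rounding the result to a randomly shifted grid. This device goes back to Saks and Zhou [18], and Jin et al. [19] use random perturbation to reuse samples in variance reduction. Here it is applied recursively at every scale.

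**Theorem 2 (Matching protocols).** Let Assumption 1 hold, and put
$$
\Lambda\triangleq\log^C(4nM)\,\exp\!\Big(C\sqrt{\log(2n)\,\log\log(4nM)}\Big).
$$

(a) Let $n,\Gamma,\Gamma^\circ$ be the parameters of a static network with $T$ rounds. Some protocol on the same graph uses at most $\Lambda T$ rounds and has excess risk at most
$$
C\left[\epsilon_{\rm stat}+\omega\!\left(\frac D{\max\{\Gamma,\Gamma^\circ\}}\right)\right].
$$

(b) On every streaming network, some protocol has excess risk at most $\Lambda L_wD/\Gamma$.

Each message consists of $O(\log 2n)$ vectors in $\mathbb R^M$, with $\operatorname{poly}(n,\log M)$ bits per coordinate.

## 4. Communication–Generalization Trade-off

Suppose $M$, $B$ and $|\mathcal P|$ are polynomial in $n$, with $M$ and $B$ large enough for both theorems. Then $\Lambda=n^{o(1)}$. On every static network, the minimax excess risk is
$$
\epsilon_{\rm stat}+\min\left\{\frac{L_{wx}\epsilon D}{\Gamma}+\frac{L_{ww}D^2}{\Gamma^2},\ \frac{L_wD}{\Gamma}\right\},\tag{2}
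$$
up to a polylogarithmic factor in the risk and a factor $n^{o(1)}$ in the rounds. The same holds with $\Gamma^\circ$ in place of $\Gamma$. On every streaming network with $L_{wx}\epsilon=\Omega(L_w)$, the minimax excess risk is $L_wD/\Gamma$ up to a factor $n^{o(1)}$.

The statistical term benefits from every sample that can reach the output. The term in $\epsilon$ behaves as if there were only $\Gamma^2$ samples. With $N$ samples per agent, taking $r=1$ in (1) gives $\Gamma^\circ\le T\sqrt N$. So on any graph, and up to logarithms, *$T$ rounds give the robustness term the benefit of at most $T^2$ agents' data.*

Formula (1) also gives a design rule. Once the data can be reached, it is enough that one agent has on the order of $r^2$ agents within distance $r$, at every scale. Further links do not help, while a larger dataset at the hub does.

## 5. Network Examples

Let each agent hold $N$ samples, where $K\le N\le K^{O(1)}$. Assume $L_{ww}D=L_w$, and let $\alpha=L_{wx}\epsilon/L_w\le1$. By (2), the pooled rate $O(L_wD/\sqrt{KN})$ calls for $n\gtrsim KN$ and $\Gamma^\circ\gtrsim\alpha\sqrt{KN}$. Evaluating (1) gives the following necessary and sufficient numbers of rounds, up to factors $K^{o(1)}$. In the last two rows, $s\le\sqrt K$.

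| Graph | Standard learning | Robust learning |
|---|---|---|
| Complete graph or expander | $1$ | $1+\alpha\sqrt K$ |
| Grid of fixed dimension $d\ge2$ | $K^{1/d}$ | $K^{1/d}+\alpha\sqrt K$ |
| Ring | $K$ | $K$ |
| $K/s$ paths of length $s$ joined at one agent | $s$ | $s+\alpha\sqrt K$ |
| Cubic expander with edges replaced by paths of length $s$ | $s$ | $s+\alpha\sqrt{Ks}$ |

For large $s$, the last two graphs look alike around a typical agent, and their diameters agree up to a logarithm. In the first, the center has $n_v(r)\gtrsim N\min\{r^2,K\}$. In the second, every agent has $n_v(s)=O(Ns)$. One well-placed agent therefore saves a factor $\sqrt s$ when $\alpha=1$.

Unequal datasets can pass the $\sqrt K$ barrier. Consider a star with $n$ samples whose center holds the largest dataset, of size $N_0\ge\sqrt n$. It needs about $1+\alpha\sqrt{n/N_0}$ rounds.

For a streaming example, let $K$ agents synchronize $T$ times, each reading $N$ new samples one at a time in between. The depth is $NT$ and the size is $KNT$, but $\Gamma\le T(\sqrt N+1)$. Theorem 1 can thus be polynomially stronger than a bound of the form $1/\text{depth}+1/\sqrt{\text{size}}$.

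## 6. Conclusion

The relay length determines the minimax robust excess risk on every static graph and, for attacks of constant strength, on every streaming network.

The results have limits. They concern the worst loss allowed by Assumption 1, and particular models such as logistic regression may be easier. The hard instance has labels with exponentially long descriptions, which stops agents from simply sending their data. The upper bounds assume identically distributed data and do not charge for local computation. For time-varying networks with stored data, we prove only the lower bound. Matching it there, and reducing $\Lambda$ to a polylogarithm, remain open.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Fix $z$. Let $(a,b,p_u)$ be either $(L_{wx}\epsilon,L_{ww},\nabla_wQ(u;x,y))$ or $(L_w,0,0)$, whichever gives $a\rho+b\rho^2=\omega(\rho)$. Bounding $Q(w;x+\delta,y)$ for each $\delta$ gives
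$$
g(w)\le g(u)+\langle p_u,w-u\rangle+a\|w-u\|+\tfrac b2\|w-u\|^2.\tag{3}
$$
With $\beta=\omega(\rho)/\rho^2$, the right side is at most
$$
P_u(w)=g(u)+\langle p_u,w-u\rangle+\tfrac\beta2\|w-u\|^2+\tfrac{a\rho}2 .
$$
Let $f$ be the closed convex envelope of $\inf_uP_u$. Then $g\le f\le g+a\rho/2$. The conjugate $f^*=\sup_uP_u^*$ is $1/\beta$-strongly convex, so $f$ is $\beta$-smooth. A convex function within bounded distance of an $L_w$-Lipschitz function is itself $L_w$-Lipschitz.

For the last claim, take $\rho=D$ and $u=w^\star$. Add (3) at $w=0$ and $w=2w^\star$, take expectations, and use $R(2w^\star)\ge R(w^\star)$. ∎

**Proof of Lemma 2.** Take a relay of length $m=2^j>\Gamma/2$. For $0\le a<m$ and $0\le i\le j$, let $t_i(a)$ be the number of rounds spanned by the dyadic interval of length $2^i$ that contains $[a,a+1]$. The average of $t_i(a)m/2^i$ over $a$ is at most $T$. Hence some $a$ satisfies $t_i(a)\le(j+1)T2^i/m$ for all $i$.

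Let $v$ be the agent of $e_a$. Every event between the endpoints of the $i$-th interval belongs to an agent within distance $t_i(a)$ of $v$. So $n_v(r)\ge4^i$ whenever $2^i<rm/((j+1)T)$. For $r\le T$, take the largest such $i$, or use $n_v(r)\ge1$ if there is none. In both cases $(T/r)\sqrt{n_v(r)}\ge m/(2(j+1))$. Since also $\Gamma\le\sqrt n$, the claim follows. ∎

## Appendix B. The Lower Bound

### B.1 Proof of Lemma 3

Suppose a protocol succeeds with probability at least $p$, and fix its randomness. Put $r=m(b+1)$ and $u=\log_2(2/p)$.

For $i=0,\dots,m-1$ we build a protocol for players $i+1,\dots,m$. It acts on $k_i$ independent instances, each with levels $i+1,\dots,m$. Each player misses its own level in all instances. The protocol will have three properties:

- $k_i\ge(1-\frac i{2m})r^i$;
- posts have $br^i$ bits;
- all $k_i$ final pointers are guessed with probability at least $P_i=(p2^{-i/m})^{r^i}$.

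The case $i=0$ is the hypothesis. For the step, let $X$ consist of all tables of level greater than $i+1$. The first player's post depends only on $X$. The remaining input is a uniform tuple in $\Sigma^{k_i}$ of first pointers.

Draw $r$ such tuples independently. By Jensen's inequality over $X$, the protocol succeeds on all of them with probability at least $P_i^r\ge2^{-ur^{i+1}}$. Each of the $k_ir$ pointers repeats an earlier one in the same instance with conditional probability at most $r2^{-\ell}$. So more than a $1/(2m)$ fraction are repeats with probability at most
$$
2^{k_ir}(r2^{-\ell})^{k_ir/(2m)}\le2^{-(2u+2)k_ir}\le P_i^r/2 .
$$
We can therefore fix $r$ tuples with at most that fraction of repeats, on which the joint success probability is at least $P_i^r/2$.

Fix the best value of the first post as well. The remaining players run the old protocol on each of the $r$ tuples with this fixed post. They succeed on all of them with probability at least $2^{-br^i-1}P_i^r\ge P_{i+1}$. Distinct pairs of instance and first pointer select independent subtrees. These are the new instances, and we fix the unused subtrees by averaging.

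At $i=m-1$, a single player guesses $k_{m-1}\ge r^{m-1}/2$ unseen uniform symbols. This succeeds with probability at most $2^{-\ell r^{m-1}/2}<P_{m-1}$, a contradiction. ∎

### B.2 Proof of Theorem 1

**The loss.** Let $\eta=\min\{L_{wx}\epsilon,L_w\}$. Let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'(t)=\min\{L_{ww}t,L_w\}$. For $x\in\mathbb R^M$, let $p(x)$ be the projection of $L_{wx}x$ onto the ball of radius $\eta$.

A label is a pair $y=(\mathcal C,y_0)$. Here $\mathcal C$ is a nonempty closed convex subset of the ball of radius $D$, and $y_0\in\{-1,0,1\}$. Define
$$
Q(w;x,y)=\tfrac13\Big[\psi(\operatorname{dist}(w,\mathcal C))+\langle p(x),w\rangle-\max_{v\in\mathcal C}\langle p(x),v\rangle+L_wy_0w_1\Big].
$$
The first term is a Moreau envelope of $L_w\operatorname{dist}(\cdot,\mathcal C)$, or zero if $L_{ww}=0$. Hence Assumption 1 holds.

All our samples have $x=0$. Since $p(\delta)$ ranges over the ball of radius $\eta$,
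$$
g(w;z)=\tfrac13\big[\varphi(\operatorname{dist}(w,\mathcal C))+L_wy_0w_1\big],\qquad\varphi(t)=\psi(t)+\eta t\ge\tfrac12\omega(t).
$$
The function $\varphi$ is convex and increasing. It suffices to prove the two terms of the theorem separately.

**The statistical term.** Let $\mathcal C$ be the ball of radius $D/2$. Let $y_0=\pm1$ have mean $\gamma$ or $-\gamma$, where
$$
L_w\gamma=\min\{L_w/(2\sqrt n),\ \omega(D)/(4D)\}.
$$
Since $\varphi'(D/2)\ge\omega(D)/(2D)$, both risks have minimizers of norm at most $D$. Their sum is nonnegative and each has minimum at most $-L_w\gamma D/6$. So the two excess risks sum to at least $L_w\gamma D/3$ at every $w$.

By Pinsker's inequality, the two laws of $n$ samples are within total variation $\sqrt{3n\gamma^2/2}\le\sqrt{3/8}$. One of the two expected excess risks is therefore at least $L_w\gamma D/16$.

**The hard distribution.** Let $m$ be the least power of two with
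$$
m>8h_0(\Gamma+1),\qquad h_0=\lceil\log_2(64|\mathcal P|^2m^2)\rceil .
$$
For $1\le i\le m$, let $\tau_i$ be the largest power of two dividing $i$, and put $\tau_{m+1}=0$. Then
$$
\Theta\triangleq\sum_{i\le m}\tau_i=\tfrac m2(\log_2m+2)=O\big(\Gamma\log^2(2n|\mathcal P|)\big).
$$
Choose $\ell=O(m\log m+\log(|\mathcal P|B))$ so that Lemma 3 applies with $b=|\mathcal P|B+\ell$ and $p=2^{-13}m^{-2}$.

Let $\xi=1/(128m)$. Assign to each word $a$ of length at most $m$ over $\Sigma$ a unit vector $u_a$, with $|\langle u_a,u_{a'}\rangle|\le\xi$ for $a\ne a'$. Random sign vectors achieve this in dimension $O(m^3\ell)$.

Let $J=m^2$. The model has one block $w_{j,i}$ of this dimension for each $j\le J$ and $1\le i\le m$. This fits in $\mathbb R^M$. Define the scales
$$
s_i^2=\frac{D^2(\tau_i+\tau_{i+1})}{2J\Theta}.
$$

The unknown distribution is indexed by $J$ independent uniform families of tables $(Y_i^j)_{i\le m}$, with paths $a^j$. To draw a sample, choose for each $i$ an independent uniform set $J_i\subseteq\{1,\dots,J\}$ of size $J/\tau_i^2$. The sample *holds* $Y_i^j$ for $j\in J_i$. Set $y_0=0$, and let $\mathcal C$ consist of the $w$ with $\|w\|\le D$ and
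$$
\frac{\langle w_{j,i-1},u_a\rangle}{s_{i-1}}-\frac{\langle w_{j,i},u_{(a,Y_i^j(a))}\rangle}{s_i}\le2\xi
\qquad\text{for all }i,\ j\in J_i,\ a\in\Sigma^{i-1}.\tag{4}
$$
For $i=1$, the first fraction is defined to be $1$.

The point with blocks $s_iu_{a^j_{\le i}}$ has norm at most $D$ and satisfies every constraint. Hence $\min R=0$. Projecting an output onto the ball cannot increase its distance to $\mathcal C$, so we assume $\|w\|\le D$.

**The tables cannot be visited in order.** Fix $j$. Call the collection of all sets $J_i$, over all samples, the *layout*. It is independent of the tables.

A *run at scale $\tau$* consists of $h_0$ consecutive members of $\{i:\tau_i=\tau\}$. There are at most $m$ runs in total. If $n(e,e')\le\tau^2/2$, the samples between $e$ and $e'$ hold $Y_i^j$ for every $i$ in a given run with probability at most $2^{-h_0}$. Call the layout *good* if this happens for no pair and no run. A union bound shows that it is good with probability at least $1-1/(64m)$.

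Suppose a good layout admits $e_1\preceq\dots\preceq e_m$ such that $e_i$ can read $Y_i^j$. Any $2\tau h_0$ consecutive indices contain a run at scale $\tau$. Taking a power of two $\tau\in(2t,4t]$ gives $n(e_a,e_{a+8h_0t})>\tau^2/2\ge t^2$. Every $8h_0$-th event then forms a relay of length at least $\Gamma+1$, which is impossible.

**The path stays hidden.** Condition on a good layout and on the other families of tables. Let $U_0=\mathcal P$. Let $U_i$ contain every event at or after an event of $U_{i-1}$ that can read $Y_i^j$. These sets are nested and upward closed, and $U_m$ is empty by the previous step.

No event of $U_{i-1}\setminus U_i$ can read $Y_i^j$, and none has a predecessor in $U_i$. So player $i$ of Lemma 3 can simulate these events. The player that simulates the output forms the list
$$
\mathcal L_j=\big\{a\in\Sigma^m:\ \langle w_{j,m},u_a\rangle>\|w_{j,m}\|/(8\sqrt m)\big\}.
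$$
If the list is nonempty, summing its vectors gives $1/(64m)\le1/|\mathcal L_j|+\xi$. Thus $|\mathcal L_j|\le128m$. This player posts the last symbol of a random member, and player $m$ repeats it. Lemma 3 now yields
$$
\Pr(a^j\in\mathcal L_j)\le\frac1{64m}+128mp=\frac1{32m}.
$$

**From the path to the risk.** Put $x_{j,i}=\langle w_{j,i},u_{a^j_{\le i}}\rangle/s_i$ and $x_{j,0}=1$. For uniformly random $j$,
$$
\mathbb E\|w_{j,m}\|^2/s_m^2\le2\Theta/m\le2m .
$$
Splitting on whether $a^j\in\mathcal L_j$ and using Cauchy–Schwarz gives $\mathbb Ex_{j,m}\le\sqrt2/8+1/4<1/2$.

For a test sample $z$, consider the affine function
$$
A_z(w)=\sum_{i\le m}\frac{\tau_i^2}J\sum_{j\in J_i}\big(x_{j,i-1}-x_{j,i}-2\xi\big).
$$
By (4), it is nonpositive on $\mathcal C$. Both scales adjacent to constraint $i$ have square at least $D^2\tau_i/(2J\Theta)$. So the gradient of $A_z$ is a difference of two vectors, each of squared norm at most
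$$
\sum_i\frac J{\tau_i^2}\cdot\frac{\tau_i^4}{J^2}\cdot\frac{2J\Theta}{D^2\tau_i}=\frac{2\Theta^2}{D^2}.
$$
Therefore $\operatorname{dist}(w,\mathcal C)\ge DA_z(w)/(2\sqrt2\,\Theta)$. Averaging over $z$ makes the sum telescope:
$$
\mathbb EA_z(w)=1-\mathbb Ex_{j,m}-2\xi m\ge31/64 .
$$
Hence $\mathbb E\operatorname{dist}(w,\mathcal C)\ge D/(6\Theta)$. By Jensen's inequality for $\varphi$, the excess risk averaged over the tables is at least $\omega(D/(6\Theta))/6$. Some choice of tables attains this value. Finally, $\omega(\rho/t)\ge\omega(\rho)/t^2$ for $t\ge1$, so constants can be moved outside $\omega$. ∎

## Appendix C. The Upper Bound

### C.1 Proof of Lemma 4

Let $w^\circ$ minimize $H$, and write $\Delta=H-\min H$. Convexity and smoothness give the standard bound
$$
\mathbb E\|\nabla f(w;z)-\nabla f(w^\circ;z)\|^2\le2\beta\Delta(w).\tag{5}
$$

We use induction on $j$, over all distributions at once. For $j=0$, a gradient step of size $1/(\beta+\lambda)$ suffices and needs no poll.

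For $j\ge1$, put $\lambda'=(q^2-1)\lambda$ and $H_y=H+\frac{\lambda'}2\|\cdot-y\|^2$. Let $p_y$ be the minimizer of $H_y$ and let $\Delta_y=H_y-\min H_y$. The modulus of $H_y$ is $q^2\lambda$, so the procedure of order $j-1$ applies to it. With $G_y=q^2(\Delta(c)+\lambda\|y-w^\circ\|^2)$, direct comparison gives
$$
\Delta(p_y)+\Delta(c)\le G_y,\qquad\Delta_y(c)\le2G_y.\tag{6}
$$

**Inexact gradients.** Run the procedure of order $j-1$ from a point $c'$, with the gradient $\nabla H_y(c')+e$ and independent samples. It then works on $H_y+\langle e,\cdot\rangle$. Strong convexity gives
$$
|\langle e,w-p_y\rangle|\le\Delta_y(w)+\frac{\|e\|^2}{2q^2\lambda},
$$
and the symmetric bound for the perturbed function. So each of the two gaps is at most twice the other plus $\|e\|^2/(q^2\lambda)$. The output $c''$ therefore satisfies
$$
\mathbb E\Delta_y(c'')\le\tfrac14\Delta_y(c')+\frac{2\|e\|^2}{q^2\lambda}.\tag{7}
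$$

**Acceleration.** Let $k=12q$ and $A\ge\Delta(x_0)$. Starting from $v_0=x_0$, set $\theta_t=2/(t+2)$ and
$$
y_t=(1-\theta_t)x_t+\theta_tv_t,\qquad v_{t+1}=v_t+(x_{t+1}-y_t)/\theta_t .
$$
Here $x_{t+1}$ is any random point satisfying, given the past,
$$
\mathbb E\Delta_{y_t}(x_{t+1})\le\frac{A+\lambda\|y_t-w^\circ\|^2}{32k^4}.\tag{8}
$$
We claim that
$$
\mathbb E\Delta(x_k)\le A/16,\qquad\lambda\,\mathbb E\|y_t-w^\circ\|^2\le4q^2A\quad(t<k).\tag{9}
$$

Let $\delta=1/(4k)$. Strong convexity of $H_y$ and Young's inequality give, for all $u$ and $x$,
$$
H(x)+(1-\delta)\tfrac{\lambda'}2\|u-x\|^2\le H_y(u)+\Delta_y(x)/\delta .
$$
Apply this with $y=y_t$, $x=x_{t+1}$ and $u=(1-\theta_t)x_t+\theta_tw^\circ$. Define
$$
\Phi_t=\Delta(x_t)/\theta_{t-1}^2+\tfrac{\lambda'}2\|v_t-w^\circ\|^2,
$$
omitting the first term at $t=0$. We obtain
$$
(1-\delta)\Phi_{t+1}\le\Phi_t+k^2\Delta_{y_t}(x_{t+1})/\delta .
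$$
Since $\lambda\|y_t-w^\circ\|^2\le2\Phi_t$, condition (8) gives $(1-\delta)(\mathbb E\Phi_{t+1}+A)\le(1+\delta)(\mathbb E\Phi_t+A)$. Also $\Phi_0+A\le q^2A$. Thus $\mathbb E\Phi_t\le2q^2A$ for $t\le k$, which proves (9).

**Fresh mode.** Use this scheme with $x_0=c$ and $A=\Delta(c)$. To answer a query $y$, apply (7) $h$ times, starting from $c$. The gradient $\nabla H_y(c')$ equals $\nabla F(c')-\nabla F(c)$ plus known terms. Estimate that difference each time with $b=Cq^{2j+4}$ new samples.

Apply (5) to $H_y$ and to $H$, passing through $c',p_y,w^\circ,c$. Together with (6), this gives
$$
\mathbb E\|e\|^2\le\frac{6\beta}b\big(\Delta_y(c')+G_y\big).
$$
After $h$ repetitions, $\mathbb E\Delta_y\le(2^{1-h}+2q^{2j-2}/b)\,G_y$. This implies (8), and (9) completes the step. The costs satisfy
$$
\operatorname{cost}_j\le kh\big(\sqrt b+\operatorname{cost}_{j-1}\big),
$$
which gives the stated bound.

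**Stored mode: reduction to an empirical problem.** Put $\kappa=q^{2j}\ge(\beta+\lambda)/\lambda$, $b=32\kappa$ and $\sigma=\|\nabla H(c)\|/\lambda$. If $\sigma=0$, return $c$. Let
$$
d_z(w)=f(w;z)-f(c;z)-\langle\nabla f(c;z),w-c\rangle .
$$
Up to a constant, $H$ is $\mathbb Ed_z$ plus a known quadratic. Replace this expectation by the average over the first $b$ samples. Call the result $\widehat H$ and its minimizer $\widehat w$. Since $\nabla\widehat H(c)=\nabla H(c)$, we have $\|\widehat w-c\|\le\sigma$.

We use the stability argument of [20]. Replacing one sample $z$ by an independent $z'$ moves the minimizer to $\widehat w'$, where
$$
\lambda b\|\widehat w-\widehat w'\|\le\|\nabla d_z(\widehat w')\|+\|\nabla d_{z'}(\widehat w)\|.
$$
Since $z$ is independent of $\widehat w'$, convexity and (5) give
$$
\mathbb E\Delta(\widehat w)\le\mathbb E[d_z(\widehat w')-d_z(\widehat w)]\le\frac2{\lambda b}\mathbb E\|\nabla d_z(\widehat w')\|^2\le\frac{8\beta}{\lambda b}\big(\mathbb E\Delta(\widehat w)+\Delta(c)\big).
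$$
Hence $\mathbb E\Delta(\widehat w)\le\Delta(c)/127$.

Smoothness gives $\Delta(w)\le2\Delta(\widehat w)+(\beta+\lambda)\|w-\widehat w\|^2$ and $(\beta+\lambda)\sigma^2\le2\kappa^2\Delta(c)$. It therefore suffices to find $w$ with
$$
\mathbb E\|w-\widehat w\|^2\le\sigma^2/(100\kappa^2).\tag{10}
$$

**Stored mode: resampling.** Condition on the multiset $S$ of these $b$ samples. Their order is then uniform. As in [5], generate indices as follows. If $1,\dots,d$ have been used, repeat a uniform one of them with probability $d/b$, and otherwise take $d+1$.

Given $S$, the resulting samples are i.i.d. from the empirical distribution, and the $t$-th has index at most $t$. Deal them cyclically into $h$ independent streams. A poll on one stream is a poll on the original sequence, with cost larger by a factor of at most $\sqrt h$.

**Stored mode: the ideal run.** Apply the accelerated scheme to $\widehat H$, starting from $c$. Restart it $O(\log\kappa)$ times, with $A=16^{-i}\lambda\sigma^2$ in run $i=0,1,\dots$. Answer a query $y$ with the exact minimizer $\widehat p_y$ of $\widehat H_y$, rounded by the map
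$$
x\mapsto c+\mu\big(\lfloor(x-c)/\mu+U\rfloor-U\big).
$$
Here $\mu=\sigma(\kappa M)^{-C}$, and $U$ is uniform on $[0,1]^M$ and drawn anew for each query.

Rounding raises $\widehat H_y$ by at most $(\beta+q^2\lambda)M\mu^2/2$. So (8) and (9) hold for every realization. Every query satisfies $\|y-\widehat w\|\le2q\sigma$, and the final point has squared error at most $\sigma^2/(200\kappa^2)$. This run depends on the data only through $S$. Given $S$, its queries are thus independent of the streams.

**Stored mode: the actual run.** To answer $y$, apply the procedure of order $j-1$ to $\widehat H_y$ once with each stream in turn, starting from $c$. Before each application, obtain the exact gradient by polling all $b$ samples. Round the result $x$ with the same $U$ as in the ideal run. All queries reuse the same $h$ streams.

For a query of the ideal run, (6) and (7) with $e=0$ give $\mathbb E\|x-\widehat p_y\|^2\le20q^24^{-h}\sigma^2$. The two points round differently with probability at most $\sqrt M\,\mathbb E\|x-\widehat p_y\|/\mu$.

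The two runs agree until the first such difference. A union bound over the $O(q\log\kappa)$ ideal queries shows that they agree throughout, except with probability $1/(800\kappa^2)$. Project the final point onto the ball of radius $\sigma$ around $c$. This does not increase its error and bounds that error by $2\sigma$, so (10) follows.

The costs satisfy
$$
\operatorname{c}_j\le Cqh^2\big(\sqrt b+\sqrt h\,\operatorname{c}_{j-1}\big),
$$
where $\operatorname{c}_j$ is the cost at order $j$. This again gives the stated bound. ∎

### C.2 Proof of Theorem 2

Set $h=\lceil C\log(4nM)\rceil$ and $q=\lceil\exp\sqrt{\log(2n)\log h}\rceil$. Whenever $q^{j-1}\le\sqrt n$, Lemma 4 applies and its cost is at most $\Lambda q^j$. We enlarge the constant in $\Lambda$ as needed. Use Lemma 1 with $\rho=D/q^j$, so that $\beta=\omega(\rho)/\rho^2$.

**(a)** If $\omega(D)\le L_wD/\sqrt n$, output $0$ and use Lemma 1. Otherwise, take the least $j$ with $q^j\ge\max\{\Gamma,\Gamma^\circ\}$.

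Order the samples by distance from a hub $v$, and keep the first $n$. They lie within distance $2T$ of $v$. Let $\widehat w$ minimize their average loss $f$ plus $\frac\lambda2\|w\|^2$, where
$$
\lambda=\max\{32\beta/q^{2j},\ L_w/(D\sqrt n)\}.
$$
The stability argument above, now with gradients bounded by $L_w$, gives
$$
\mathbb EF(\widehat w)-F(w^\star)\le\frac{\lambda D^2}2+\frac{2L_w^2}{\lambda n}.
$$

The hub forms $t=\lceil\log_2n\rceil$ independent streams from the empirical distribution, as in C.1. Starting from $0$, it applies the stored-mode procedure once per stream, computing the exact empirical gradient before each call. The result satisfies $\mathbb E\|w-\widehat w\|\le2^{-t}L_w/\lambda$, which adds at most $L_w^2/(\lambda n)$ to the risk. Smoothing adds at most $\omega(\rho)/2$. The total is $O(L_wD/\sqrt n+\omega(\rho))$, as required.

It remains to count rounds. A poll with largest index $b$ takes $2r$ rounds along a shortest-path tree, where $r$ is the distance of sample $b$ from the hub.

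- If $r=0$, the poll needs no communication.
- If $1\le r\le T$, then $n_v(r)<b$, and (1) gives $r\le T\sqrt b/\Gamma^\circ$.
- If $r>T$, then $b>n_v(T)\ge(\Gamma^\circ)^2$, so $r\le2T\le2T\sqrt b/\Gamma^\circ$.

Each unit of cost thus takes at most $4T/\Gamma^\circ$ rounds. By Lemma 2, the solver calls take at most $\Lambda T$ rounds in total. The exact gradients and the final delivery to $k_0$ add $O(T\log2n)$ rounds.

**(b)** We first show that fresh polls of sizes $b_1,b_2,\dots$ can be executed whenever $3\sum_i\sqrt{b_i}\le\Gamma$. Assign to them consecutive intervals of a longest relay, of lengths $\tau_i=\lceil\sqrt{3b_i}\rceil$. Call an interval *proper* if its two end events differ.

An event lies between the endpoints of at most two proper intervals. If several improper intervals sit at one event, the relay condition gives that event at least $\sum\tau_i^2$ samples, summed over those intervals. So any family of intervals has access to at least
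$$
\max\Big\{\tfrac12\sum_{\rm proper}\tau_i^2,\ \sum_{\rm improper}\tau_i^2\Big\}\ge\tfrac13\sum\tau_i^2\ge\sum b_i
$$
distinct samples. Hall's theorem assigns disjoint batches of the required sizes.

In each interval, the first event sends out the query points and the solver's state. Partial sums are routed to the last event along a tree. The state consists of $O(j+1)$ vectors.

Now let $\lambda=32L_w/(Dq^j)\ge32\beta/q^{2j}$ and $H=F+\frac\lambda2\|\cdot\|^2$. Starting from $0$, apply the fresh-mode procedure $h$ times. Before each call, estimate $\nabla F$ from $q^{2j}$ new samples. The argument for (7), with modulus $\lambda$, gives
$$
\mathbb EH(w)-\min H\le\frac{4L_w^2}{\lambda q^{2j}}.
$$
Adding $\lambda D^2/2$ and the smoothing error shows that the excess risk is $O(L_wD/q^j)$.

Choose the largest $j$ for which three times the total cost bound is at most $\Gamma$. Then $\Gamma/q^j\le\Lambda$. If no $j$ qualifies, then $\Gamma\le\Lambda$ and the output $0$ suffices.

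**Finite precision.** Measure gradients in units of the current $\lambda$. Each protocol performs $\operatorname{poly}(n,\log M)$ operations, and every operation except grid rounding is Lipschitz with a constant $e^{\operatorname{poly}(n,\log M)}$. All vectors have norm at most $De^{\operatorname{poly}(n,\log M)}$.

Within a stored-mode call, each point to be rounded satisfies $\|x-c\|/\mu\le e^{\operatorname{poly}(n,\log M)}$. Couple an exact run and a quantized run through the same shifts $U$. In each coordinate, with $c$ taken as the origin, their rounded values differ in expectation by at most
$$
|x-x'|+|\mu-\mu'|\,(1+2|x'|/\mu').
$$
So rounding is Lipschitz in expectation, with a constant of the same form. Hence $\operatorname{poly}(n,\log M)$ bits per coordinate keep the expected distance between the two outputs below $D/n$. The resulting loss of $L_wD/n$ is absorbed in both bounds. ∎
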